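# Group Lasso on Replicated Tasks Learns the Optimal Quadratic Regularizer

Claude

*Autonomous unpublished manuscript*

## Abstract

In the joint sparsity random effects model, the best predictor for each task is ridge regression with the true coefficient covariance. Group Lasso estimates this covariance inconsistently, so Balasubramanian, Yu and Zhang replaced it with a convex covariance fit followed by a ridge step. We ask which convex fit is best. The answer, up to a logarithm, is group Lasso itself, run on rescaled copies of each task. Exactly one weighting of the copies removes the bias. It turns group Lasso into minimization of a von Neumann divergence, and for identity designs it returns a James–Stein rule. With $m$ tasks of fixed size $n\ge3$ and signal-to-noise ratio at most $\kappa$, its worst-case asymptotic excess prediction error has order $\kappa/m$. The original fit has order $\kappa^2/m$, and no consistent convex covariance loss improves on $\kappa/(m\ln\kappa)$. With $s$ of $d$ features active and restricted isometry designs, one finite group Lasso has excess error $O(s\ln d/m)$, uniformly in the signal strength. Under the same assumptions the error of the original procedure is unbounded.

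## 1 Introduction

Group Lasso is the usual convex method for regression tasks that share a small set of features. It can be read as ridge regression with a learned diagonal regularizer. Balasubramanian, Yu and Zhang [5] observed that it learns the wrong regularizer when the coefficients are random effects, even with infinitely many tasks. They attributed this to the looseness of the relaxation. The classical remedy, maximum marginal likelihood (REML), is not convex. They therefore proposed *sparse covariance coding* (SCC), which fits the covariance of the responses in Frobenius norm and passes the result to ridge regression.

The Frobenius norm is one of many convex losses that could serve in this step. Which one should be used, and how much must be given up relative to REML? We answer both questions with an estimator that keeps the group Lasso penalty and changes its input. Each task is entered several times, at different nominal noise levels, and the fit at the true noise level is reported. No weight is estimated from the responses and nothing is refitted.

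**Related work:** The guarantee in [5] rests on the covariance estimation theory of [7]. It concerns a common incoherent design and is not uniform in the signal strength. The moment approach is developed further in [17], which also computes the risk of generalized ridge regression under bounded spectra. For group Lasso, the prediction error per task is $O(s(1+\ln d/m))$ under restricted eigenvalue conditions [19]. This bound does not make the excess over the oracle vanish. Limitations of convex penalties are studied in [6, 9]. The known remedies use non-convex objectives [2, 16] or weights computed from the responses [1, 21, 22]. Optimal convex losses have been identified for the different problem of regression with non-Gaussian errors [15].

Several of our ingredients are known. The variational form of group Lasso with one copy per task appears in [2, 3, 5]. The von Neumann divergence has been used for matrix approximation [11] and for covariance models [24]. In the scalar case our estimating equation is a weighted version of that of Fay and Herriot [14]. Quadrature of the resolvent integral for the matrix logarithm is used in [13], and with Gauss–Radau rules in [8]. The closest construction we know is Bach's [4], which estimates a log-density ratio from a continuum of least squares tasks and considers coupling them by a nuclear penalty. Our count of false selections follows the idea of [23].

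This paper makes three contributions, which to our knowledge are new. First, a unique replication scheme makes group Lasso consistent for the covariance, whatever the designs. Second, a polylogarithmic number of copies gives finite-sample oracle inequalities with leading constant one. One holds for arbitrary normalized designs, and the other is uniform over all signal strengths. Third, we prove a lower bound for all consistent convex covariance losses. The replicated group Lasso attains it up to a logarithm, while SCC is worse by a further factor of $\kappa$.

## 2 Random Effects Model and Two Convex Estimators

We observe $m$ independent tasks
$$y_\ell=X_\ell\bar\beta_\ell+\epsilon_\ell,\qquad \bar\beta_\ell\sim N(0,\bar\Omega),\qquad \epsilon_\ell\sim N(0,I), \tag{1}$$
with $\bar\beta_\ell$ and $\epsilon_\ell$ independent. The noise variance is known and scaled to one. The matrix $X_\ell$ is $n_\ell\times d$ with columns $x_{\ell j}$. The covariance is $\bar\Omega=\mathrm{diag}(\bar\omega)$, and $S=\mathrm{supp}(\bar\omega)$. Features are scaled so that $m^{-1}\sum_\ell\|x_{\ell j}\|_2^2=1$.

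For $\omega\ge0$ write $\Omega=\mathrm{diag}(\omega)$, $K_\ell(\omega)=X_\ell\Omega X_\ell^\top$ and $C_\ell(\omega)=I+K_\ell(\omega)$. A bar or a hat on these quantities denotes evaluation at $\bar\omega$ or at an estimate $\hat\omega$. Thus $y_\ell\sim N(0,\bar C_\ell)$. We measure signal strength by a number $\kappa$ such that $\bar C_\ell\preceq\kappa I$ for all $\ell$.

Ridge regression with regularizer $\beta^\top\Omega^{-1}\beta$, where $\omega_j=0$ forces $\beta_j=0$, returns
$$\Omega X_\ell^\top C_\ell(\omega)^{-1}y_\ell. \tag{2}$$
At $\omega=\bar\omega$ this is the posterior mean $\beta_\ell^*$, which we call the oracle. We assess an estimator by
$$R=\frac1m\sum_{\ell=1}^m\|X_\ell(\hat\beta_\ell-\beta^*_\ell)\|_2^2 .$$
For any estimator, $ER$ equals its expected prediction error per task minus that of the oracle.

Group Lasso solves
$$\min_\beta\ \frac1m\sum_\ell\|y_\ell-X_\ell\beta_\ell\|_2^2+2\lambda\sum_j\Big(\frac1m\sum_\ell\beta_{\ell j}^2\Big)^{1/2}. \tag{3}$$
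SCC substitutes into (2) the solution of
$$\min_{\omega\ge0}\ \frac1{2m}\sum_\ell\|y_\ell y_\ell^\top-K_\ell(\omega)\|_F^2+\lambda'\sum_j\omega_j. \tag{4}$$

The difference is visible when $X_\ell=I$ [5, Section 4.2]. Let $W_j=m^{-1}\sum_\ell y_{\ell j}^2$, which tends to $1+\bar\omega_j$. Group Lasso is (2) with $\hat\omega_j=(\sqrt{W_j}/\lambda-1)_+$, and no fixed $\lambda$ is correct for all $\bar\omega_j$. SCC with $\lambda'=1$ gives $\hat\omega_j=(W_j-1)_+$ and
$$\hat\beta_{\ell j}=(1-1/W_j)_+\,y_{\ell j}. \tag{5}$$
This is the positive-part James–Stein rule, with $m$ in place of $m-2$.

## 3 Joint Sparsity via Task Replication

Let $\mu$ be a nonzero measure on $[1,\infty)$ with $\int t^{-2}\mu(dt)<\infty$. Its points are nominal noise levels. For a family of functions $f=(f_\ell(t))_{\ell\le m}$, put $\|f\|_\mu^2=m^{-1}\sum_\ell\int f_\ell(t)^2\mu(dt)$. For $\lambda>0$, the *replicated group Lasso* solves
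$$\min_{\beta}\ \frac1m\sum_\ell\int\frac{\|y_\ell-X_\ell\beta_\ell(t)\|_2^2-\|y_\ell\|_2^2}{t}\,\mu(dt)+2\lambda\sum_j\|\beta_{\cdot j}\|_\mu \tag{6}$$
and reports $\hat\beta_\ell=\hat\beta_\ell(1)$. The term $\|y_\ell\|_2^2$ only serves to keep the integral finite.

If $\mu=\sum_ka_k\delta_{t_k}$ has finitely many atoms, then (6) is an ordinary group Lasso. Its tasks have designs $X_\ell/\sqrt{t_k}$, responses $\sqrt{a_k/t_k}\,y_\ell$ and coefficients $\sqrt{a_k}\,\beta_\ell(t_k)$, so any solver for (3) applies. For general $\mu$, the value at $t=1$ refers to the continuous version given next.

**Proposition 1.** *The solutions of (6) are the ridge paths $\hat\beta_\ell(t)=\hat\Omega X_\ell^\top(tI+\hat K_\ell)^{-1}y_\ell$, where $\hat\omega$ minimizes the convex function*
$$\Phi(\omega)=\lambda^2\sum_j\omega_j+\frac1m\sum_\ell\int y_\ell^\top\big[(tI+K_\ell(\omega))^{-1}-t^{-1}I\big]y_\ell\,\mu(dt)$$
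*over $\omega\ge0$. A minimizer exists.*

*Proof.* Use $2\lambda b=\min_{w\ge0}(b^2/w+\lambda^2w)$, with $0/0=0$, for each $b=\|\beta_{\cdot j}\|_\mu$. For fixed $\omega$ the problem then separates over $(\ell,t)$, and
$$\min_\beta\big\{t^{-1}\|y-X\beta\|_2^2+\beta^\top\Omega^{-1}\beta\big\}=y^\top(tI+X\Omega X^\top)^{-1}y.$$
The minimum is attained at the stated ridge solution, which is $O(1/t)$ and hence square integrable. The function $\Phi$ is convex because $y^\top A^{-1}y$ is convex in $A\succ0$. By dominated convergence its integral term is $o(\|\omega\|_1)$ at infinity, so $\Phi$ is coercive. □

Define $r_\ell(t)=(tI+K_\ell(\omega))^{-1}y_\ell$ and $u_{\ell j}(t)=x_{\ell j}^\top r_\ell(t)$, and write $u_j=(u_{\ell j})_{\ell\le m}$. Then $\partial_j\Phi=\lambda^2-\|u_j\|_\mu^2$, and the optimality conditions are
$$\|\hat u_j\|_\mu\le\lambda,\quad\text{with equality if }\hat\omega_j>0. \tag{7}$$

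### 3.1 Weighting the Copies

Take $\mu(dt)=dt$ and $\lambda=1$. Since $\int_1^\infty[(t+k)^{-1}-t^{-1}]\,dt=-\ln(1+k)$, we obtain, up to a constant,
$$\Phi(\omega)=\frac1m\sum_\ell\big[\operatorname{tr}C_\ell(\omega)-y_\ell^\top(\log C_\ell(\omega))\,y_\ell\big], \tag{8}$$
where $\log$ is the matrix logarithm. For $X_\ell=I$ this is $\sum_j[\omega_j-W_j\ln(1+\omega_j)]$ plus a constant. Its minimizer is $\hat\omega_j=(W_j-1)_+$, so the replicated group Lasso returns exactly the rule (5).

Least squares with a convex penalty cannot produce (5) from the original tasks, because its fit is a nonexpansive function of the responses and (5) is not. The program (6) escapes this restriction because it reports only one of the coupled copies.

**Proposition 2.** *The true $\bar\omega$ minimizes $E\Phi$ for all designs and all $\bar\omega$ if and only if $\mu(dt)=\lambda^2dt$.*

*Proof.* If $\mu(dt)=\lambda^2dt$, then
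$$E\Phi(\omega)-E\Phi(\bar\omega)=\frac{\lambda^2}m\sum_\ell\operatorname{tr}\big[\bar C_\ell(\log\bar C_\ell-\log C_\ell)-\bar C_\ell+C_\ell\big].$$
Each summand is a von Neumann divergence. By Klein's inequality it is nonnegative, and it vanishes only if $C_\ell=\bar C_\ell$.

Conversely, take $n_\ell=d=1$ and $X_\ell=1$. Stationarity at every $\bar\omega=k>0$ gives $\int(t+k)^{-2}\mu(dt)=\lambda^2/(1+k)$. Write $(t+k)^{-2}=\int_0^\infty xe^{-x(t+k)}dx$. Uniqueness of Laplace transforms gives $\int e^{-xt}\mu(dt)=\lambda^2e^{-x}/x$, and a second application gives $\mu(dt)=\lambda^2dt$. □

Exact consistency thus needs a continuum of copies. A small number of them is enough to make the bias negligible.

**Definition 1.** *Let $h_\mu(k)=(1+k)\int(t+k)^{-2}\mu(dt)$. The measure $\mu$ is $(\tau,\kappa)$-calibrated if $\mu([1,2))=1$, $h_\mu\le1+\tau$ on $[0,\infty)$, and $h_\mu\ge1-\tau$ on $[0,\kappa-1]$.*

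Lebesgue measure has $h_\mu\equiv1$, so it is calibrated for all $\tau$ and $\kappa$.

**Proposition 3.** *Let $0<\tau<1$, $N=\lceil\log_4(48/\tau)\rceil$ and $L=\lceil\log_2(2\kappa/\tau)\rceil$. There is a $(\tau,\kappa)$-calibrated measure with $NL$ atoms and $\mu(\{1\})=N^{-2}$.*

*Proof.* On each interval $[a,2a)$, $a=1,2,4,\dots,2^{L-1}$, place the $N$-point Gauss–Radau rule with a node at $a$. This rule has positive weights, is exact for polynomials of degree $2N-2$, and gives the node $a$ weight $a/N^2$ [10].

Put $b=3a/2+k$ and $z=(t-3a/2)/b$, so that $|z|\le1/3$ and $(t+k)^{-2}=b^{-2}\sum_{p\ge0}(p+1)(-z)^p$. The terms with $p\ge2N-1$ sum in absolute value to at most $12N9^{-N}b^{-2}\le12\cdot4^{-N}b^{-2}$. By Jensen's inequality, $ab^{-2}\le\int_a^{2a}(t+k)^{-2}dt$. The relative quadrature error is therefore at most $24\cdot4^{-N}\le\tau/2$.

Finally, $(1+k)\int_1^{2^L}(t+k)^{-2}dt$ is at most $1$, and it is at least $1-\tau/2$ when $1+k\le\kappa$. □

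### 3.2 Other Covariance Models

The construction does not depend on $\Omega$ being diagonal. Let $\mathcal S$ be a convex cone of positive semi-definite matrices and let $\Sigma=m^{-1}\sum_\ell X_\ell^\top X_\ell$. In (6), take $\mu(dt)=dt$ and the convex penalty
$$\inf_{\Omega\in\mathcal S}\Big\{\frac1m\sum_\ell\int\beta_\ell(t)^\top\Omega^{-1}\beta_\ell(t)\,dt+\operatorname{tr}(\Omega\Sigma)\Big\}.$$
Minimizing over $\beta$ as in Proposition 1 gives (8) over $\mathcal S$. For the full cone the penalty is a weighted trace norm, as in [3]. With identity designs the output is then $(I-W^{-1})_+y_\ell$, where $W=m^{-1}\sum_\ell y_\ell y_\ell^\top$ and the positive part acts on eigenvalues. This is a rule of Efron–Morris type [12].

## 4 Theoretical Analysis

We first bound the excess error in finite samples. We then show by an example that SCC has no bound that is uniform in the signal strength. Finally, we compare both methods with every other convex covariance loss.

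### 4.1 Prediction Error

In this subsection the designs are fixed, may differ across tasks, and have unit-norm columns. We fix $0<\tau\le1/100$ and set $\lambda=1+7\tau$. The bounds hold for every solution of (6), on the same tasks that were used to compute it.

**Theorem 4.1.** *Let $\mu$ be the measure of Proposition 3. With probability at least $1-2de^{-m\tau^2}$,*
$$R\le11N^2\,\tau\operatorname{tr}\bar\Omega .$$

This needs neither sparsity nor a condition on the correlations between columns. Under a standard design condition, the rate improves and the dependence on the size of $\bar\Omega$ disappears.

**Definition 2.** *A matrix $X$ is a restricted isometry of order $k$ if $\|X_T^\top X_T-I\|_{\rm op}\le1/20$ for every set $T$ of at most $k$ columns.*

**Theorem 4.2.** *Assume that $|S|\le s$ for some $s\ge1$, that each $X_\ell$ is a restricted isometry of order $2s$, and that $\mu$ is $(\tau,\kappa)$-calibrated. There is an absolute constant $\gamma_0$ such that, with probability at least $1-8de^{-m\tau^2}$,*
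$$R\le\gamma_0s\tau^2,\qquad \sum_{j=1}^d\Big(\frac{\hat\omega_j-\bar\omega_j}{1+\max(\hat\omega_j,\bar\omega_j)}\Big)^2\le\gamma_0s\tau^2,\qquad|\mathrm{supp}(\hat\omega)\setminus S|<s .$$

The nonzero variances may be arbitrarily small, large or unequal. The bound $\kappa$ affects only the number of copies, and for Lebesgue measure it plays no role.

**Corollary 1.** *Let $\tau=\sqrt{\ln(8d/\eta)/m}\le1/100$. One group Lasso with $O(\ln(1/\tau)\ln(\kappa/\tau))$ copies of each task satisfies, with probability at least $1-\eta$,*
$$R=O\big(\tau\ln^2(1/\tau)\operatorname{tr}\bar\Omega\big).$$
*Under the sparsity and design assumptions of Theorem 4.2, it satisfies $R\le\gamma_0\,s\ln(8d/\eta)/m$.*

In particular, $R\to_P0$ whenever $\operatorname{tr}\bar\Omega$ is bounded and $\ln d=o(m)$. This includes the regime of [5], in which the task size $n$ is fixed and $m,d\to\infty$, with no coherence condition. The condition used there bounds the coherence by $n/(4ds)$. By Gershgorin's theorem it implies the design assumption of Theorem 4.2 once $d\ge10n$.

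### 4.2 Drawback of Sparse Covariance Coding

In the Frobenius fit, sampling fluctuations caused by a strong feature can eliminate another feature that is itself far above the noise. Two nearly orthogonal columns suffice.

**Proposition 4.** *Let all tasks have the columns $x_1=(1,0)^\top$ and $x_2=(\theta,\sqrt{1-\theta^2})^\top$, where $0<\theta<1$. For every $m$ and $M$ there is an $\bar\omega$ such that, with probability at least $1/3$, SCC has $R>M$ simultaneously for all $\lambda'\ge0$.*

*Proof.* Let $A_j=m^{-1}\sum_\ell(x_j^\top y_\ell)^2$. Up to a constant, the objective in (4) is
$$\tfrac12(\omega_1^2+\omega_2^2)+\theta^2\omega_1\omega_2-(A_1-\lambda')\omega_1-(A_2-\lambda')\omega_2 .$$
If $A_2\le\theta^2A_1$, its unique minimizer is $((A_1-\lambda')_+,0)$ for every $\lambda'\ge0$. This condition reads
$$2\theta\sum_\ell y_{\ell1}y_{\ell2}+\sqrt{1-\theta^2}\sum_\ell y_{\ell2}^2\le0 .$$
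As $\bar\omega_1\to\infty$ with $\bar\omega_2$ fixed, the symmetric term $2\theta\sum_\ell\bar\beta_{\ell1}y_{\ell2}$ dominates, so the probability tends to $1/2$.

On this event the second coordinate of each SCC fit is zero. The oracle fit is $y_\ell-\bar C_\ell^{-1}y_\ell$, so
$$\sqrt R\ge\Big(\frac1m\sum_\ell y_{\ell2}^2\Big)^{1/2}-\Big(\frac1m\sum_\ell\|\bar C_\ell^{-1}y_\ell\|_2^2\Big)^{1/2}.$$
The second term has mean square at most $2$. The first does not involve $\bar\omega_1$ and tends to infinity in probability with $\bar\omega_2$. Choose $\bar\omega_2$ large and then $\bar\omega_1$ large. □

For $\theta\le1/20$ this design satisfies the assumption of Theorem 4.2.

### 4.3 Optimality among Convex Losses

Consider all procedures that minimize $\sum_\ell\rho(C_\ell(\omega),y_\ell)$ and then apply (2). Three examples are
$$\rho_{\rm F}=\tfrac12\|yy^\top-C\|_F^2,\qquad\rho_{\log}=\operatorname{tr}C-y^\top(\log C)y,\qquad\rho_{\rm ML}=\ln\det C+y^\top C^{-1}y .$$
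They give SCC with $\lambda'=1$, the replicated group Lasso (8), and REML. The first two are convex in $C$. Write $E_C$ for expectation under $y\sim N(0,C)$.

**Definition 3.** *Let $\rho$ be differentiable in $C$ on a neighborhood of $\{C\succeq I\}$, with gradient $\psi(C,y)$. We call $\rho$ a consistent loss if $E_{C'}\|\psi(C,y)\|_F^2$ is locally bounded, $\Psi(C,C')=E_{C'}\psi(C,y)$ is continuously differentiable, and $\Psi(C,C)=0$.*

Fix $n$ and $d$. An *instance* consists of a vector $\bar\omega$ with positive entries and a law for i.i.d. $n\times d$ designs, with $\bar C\preceq\kappa I$ almost surely. For $a\in\mathbb R^d$ put $\Delta=X\,\mathrm{diag}(a)X^\top$, and define symmetric matrices $Q,H,V$ by
$$\begin{aligned}
a^\top Qa&=E\operatorname{tr}(\bar C^{-1}\Delta\bar C^{-1}\Delta\bar C^{-1}),\\
a^\top Ha&=E\,\partial_\theta\langle\Psi(\bar C+\theta\Delta,\bar C),\Delta\rangle\big|_{\theta=0},\\
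a^\top Va&=E\langle\psi(\bar C,y),\Delta\rangle^2 .
\end{aligned}$$
We require instances to be identifiable, meaning $Q\succ0$.

For convex $\rho$ with $H\succ0$, the limit theorem for convex M-estimators [20] shows that $\sqrt m(\hat\omega-\bar\omega)$ converges in law to $Z\sim N(0,H^{-1}VH^{-1})$. The same formula describes the consistent root of the REML equations. Expanding $\hat C_\ell^{-1}-\bar C_\ell^{-1}$ to first order shows that $mR$ converges in law to $Z^\top QZ$. The worst-case mean of this limit is
$$\Gamma_\kappa(\rho)=\sup_{\text{instances}}\operatorname{tr}(QH^{-1}VH^{-1}),$$
where a singular $H$ counts as $+\infty$.

**Theorem 4.3.** *Let $n\ge3$ and $d\ge n+2$. There are constants $\gamma_n>0$ and $\kappa_n$, depending only on $n$, such that the following hold for $\kappa\ge\kappa_n$.*

*(i) $\Gamma_\kappa(\rho_{\rm ML})\le2d$, $\ \Gamma_\kappa(\rho_{\log})\le2d\kappa$, and $\gamma_nd\kappa^2\le\Gamma_\kappa(\rho_{\rm F})\le2d\kappa^2$.*

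*(ii) Every consistent loss that is convex in $C$ satisfies*
$$\Gamma_\kappa(\rho)\ge\gamma_n\,d\kappa/\ln\kappa .$$
*If it is also a polynomial of degree at most two in $y$, then $\Gamma_\kappa(\rho)\ge\gamma_nd\kappa$.*

The loss in (ii) may depend on $\kappa$ and may exploit Gaussianity. Convexity therefore costs a factor of $\kappa$ relative to REML, up to a logarithm, and the replicated group Lasso pays no more. Among convex losses quadratic in $y$, which include $\rho_{\rm F}$ and $\rho_{\log}$, it is optimal up to a constant depending on $n$.

The reason for (ii) is the following. A typical draw from $N(0,\kappa I)$ is also typical for a covariance that is small in some direction orthogonal to the draw. A consistent loss must respond to errors in that small variance, and convexity carries the resulting slope all the way to $\kappa I$. Tasks with strong signals then have noisy gradients that the loss cannot damp.

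## 5 Discussion and Future work

The inconsistency found in [5] comes from using group Lasso at a single noise level. With a ladder of levels, the same penalty learns the optimal quadratic regularizer, and it does so nearly as well as any convex covariance loss can.

The analysis assumes Gaussian effects and a known noise variance. Its constants are not optimized, and we report no experiments. The lower bound concerns losses that add over tasks and see the design only through $C_\ell(\omega)$. It does not cover procedures that reweight using a preliminary estimate [1, 22]. Open directions include (i) closing the logarithmic gap in Theorem 4.3 and treating $n\le2$, (ii) extending the lower bound to losses that use the design in other ways, and (iii) proving Theorem 4.2 under restricted eigenvalue conditions and for the models of Section 3.2.

## A Proof of Theorem 4.1

**Lemma 1.** *Let $Z_1,\dots,Z_m$ be independent positive semi-definite quadratic forms in centered Gaussian vectors, with $EZ_\ell\le b$. For $\tau\le1/100$, with probability at least $1-2e^{-m\tau^2}$,*
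$$\Big|\frac1m\sum_\ell(Z_\ell-EZ_\ell)\Big|\le2.02\,b\tau .$$

*Proof.* Write $\sum_\ell Z_\ell=\sum_ia_i\xi_i^2$ with independent standard normal $\xi_i$. Here $a_i\ge0$, $\|a\|_\infty\le b$ and $\|a\|_2^2\le mb^2$. By [18, Lemma 1], the deviation from the mean is at most $2\|a\|_2\sqrt x+2\|a\|_\infty x$ with probability at least $1-2e^{-x}$. Take $x=m\tau^2$. □

We have $E\int\bar u_{\ell j}^2\,d\mu=x_{\ell j}^\top h_\mu(\bar K_\ell)x_{\ell j}\in[1-\tau,1+\tau]$. By Lemma 1, with probability at least $1-2de^{-m\tau^2}$, every $j$ satisfies $|\|\bar u_j\|_\mu^2-1|\le4\tau$, and hence
$$5\tau\le\lambda-\|\bar u_j\|_\mu\le10\tau. \tag{9}$$

For every $\omega$ we have $y_\ell=t\,r_\ell(t)+X_\ell\Omega u_\ell(t)$, where $u_\ell=X_\ell^\top r_\ell$. Therefore
$$t(\hat r_\ell-\bar r_\ell)=-X_\ell(\hat\Omega\hat u_\ell-\bar\Omega\bar u_\ell),\qquad R=\frac1m\sum_\ell\|\hat r_\ell(1)-\bar r_\ell(1)\|_2^2. \tag{10}$$
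Take the inner product of the first identity with $\hat r_\ell-\bar r_\ell$, integrate, and average over tasks:
$$\begin{aligned}
\frac1m\sum_\ell\int t\,\|\hat r_\ell-\bar r_\ell\|_2^2\,d\mu
&=-\sum_j\langle\hat\omega_j\hat u_j-\bar\omega_j\bar u_j,\ \hat u_j-\bar u_j\rangle_\mu\\
&=-\sum_j\frac{\hat\omega_j+\bar\omega_j}2\|\hat u_j-\bar u_j\|_\mu^2+\sum_j\frac{\bar\omega_j-\hat\omega_j}2\big(\|\hat u_j\|_\mu^2-\|\bar u_j\|_\mu^2\big).
\end{aligned}$$
By (7) and (9), the last bracket is at most $20\lambda\tau$, and it is nonnegative whenever $\hat\omega_j>0$. The right side is thus at most $10\lambda\tau\operatorname{tr}\bar\Omega\le11\tau\operatorname{tr}\bar\Omega$. The left side is at least $\mu(\{1\})R=R/N^2$. □

## B Proof of Theorem 4.2

We begin with a scalar inequality.

**Lemma 2.** *Let $\bar w,\hat w\ge0$, and let $t\ge1$ be a random variable with $E[(1+\bar w)/(t+\bar w)]\ge1/4$. Put*
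$$g=\frac{\bar w-\hat w}{t+\hat w},\qquad e=\frac{|\hat w-\bar w|}{1+\max(\hat w,\bar w)},\qquad z=\Big|\sqrt{E(1+g)^2}-1\Big| .$$
*Then $\sqrt{Eg^2}\le4z$ and $e\le8z$.*

*Proof.* We have $|g|\ge e(1+\bar w)/(t+\bar w)$. This is immediate if $\hat w\le\bar w$, and otherwise holds because $(1+w)/(t+w)$ is nondecreasing in $w$. Hence $E|g|\ge e/4$.

If $\hat w\le\bar w$, then $0\le g\le e/(1-e)$, so $g^2\le e(2g+g^2)$. Also $z\ge Eg\ge e/4$. Therefore $Eg^2\le e(2z+z^2)\le9z^2$.

If $\hat w>\bar w$, then $-e\le g\le0$, and $2z\ge2z-z^2=2E|g|-Eg^2\ge E|g|$. Therefore $e\le8z$ and $Eg^2\le eE|g|\le16z^2$. □

**Step 1: the random event.** Fix $\ell$ and $j$, and write $x=x_{\ell j}$ and $c_j=1+\bar\omega_j$. Since $\bar C_\ell\succeq c_jxx^\top$, we have $c_j\le\kappa$ and
$$c_j\big(x^\top(tI+\bar K_\ell)^{-1}x\big)^2\le E\bar u_{\ell j}(t)^2\le x^\top\bar C_\ell^{-1}x\le1/c_j .$$
Let $T=S\cup\{j\}$ and $G=X_{\ell T}^\top X_{\ell T}$. Then
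$$X_{\ell T}^\top(tI+\bar K_\ell)^{-1}X_{\ell T}=(tG^{-1}+\bar\Omega_T)^{-1}\succeq0.95\,(tI+\bar\Omega_T)^{-1}.$$
It follows that
$$\frac{0.9\,c_j}{(t+\bar\omega_j)^2}\le E\bar u_{\ell j}(t)^2\le\frac1{c_j}. \tag{11}$$
For $w>0$ we have $w^{-3}\ge(2/c_j)[w^{-2}-(w+c_j/4)^{-2}]$. Calibration therefore gives
$$c_j^2\int(t+\bar\omega_j)^{-3}d\mu\ge2\big[(1-\tau)-0.8(1+\tau)\big]\ge0.36 .$$

By (11), the form $\int c_j(t+\bar\omega_j)^{-1}\bar u_{\ell j}^2\,d\mu$ has mean at least $0.32$. Its mean is at most $1+\tau$, because the weight is at most one. The form $\int_{[1,2)}\bar u_{\ell j}^2\,d\mu$ has mean between $0.225/c_j$ and $1/c_j$. Apply Lemma 1 to these two forms, to $\bar u_{\ell j}(1)^2$, and to the form used for (9). With probability at least $1-8de^{-m\tau^2}$, every $j$ satisfies $|\|\bar u_j\|_\mu^2-1|\le4\tau$, the bounds (9), and
$$\frac1m\sum_\ell\int\frac{c_j\,\bar u_{\ell j}^2}{t+\bar\omega_j}\,d\mu\ge\frac14\|\bar u_j\|_\mu^2,\qquad
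\frac1m\sum_\ell\int_{[1,2)}\bar u_{\ell j}^2\,d\mu\ge\frac{0.2}{c_j},\qquad
\frac1m\sum_\ell\bar u_{\ell j}(1)^2\le\frac{1.03}{c_j}. \tag{12}$$
The rest of the proof is deterministic.

**Step 2: a restricted problem.** Let $T\supseteq S$ with $|T|\le2s$, and let $\hat\omega$ minimize $\Phi$ over nonnegative vectors supported on $T$. Then (7) holds for $j\in T$. In this step and the next, vectors indexed by features are restricted to $T$.

Put $G_\ell=X_{\ell T}^\top X_{\ell T}$ and $F_\ell=G_\ell^{-1}-I$, so that $\|F_\ell\|_{\rm op}\le1/19$. For any $\omega$ supported on $T$,
$$(tG_\ell^{-1}+\Omega)u_\ell(t)=G_\ell^{-1}X_{\ell T}^\top y_\ell ,$$
and the right side does not depend on $\omega$. With $w=\hat u-\bar u$ and $g_j(t)=(\bar\omega_j-\hat\omega_j)/(t+\hat\omega_j)$, this gives
$$\hat u_{\ell j}=(1+g_j)\bar u_{\ell j}-\frac t{t+\hat\omega_j}(F_\ell w_\ell)_j\qquad\text{for all }t\ge1. \tag{13}$$

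Define
$$q_j=\|(Fw)_j\|_\mu,\qquad v_j=\|(1+g_j)\bar u_j\|_\mu,\qquad z_j=\big|v_j-\|\bar u_j\|_\mu\big| .$$
Apply Lemma 2 with the law of $t$ proportional to $\sum_\ell\bar u_{\ell j}(t)^2\mu(dt)$. Its hypothesis is the first inequality of (12). We obtain
$$\|g_j\bar u_j\|_\mu\le4z_j,\qquad\frac{|\hat\omega_j-\bar\omega_j|}{1+\max(\hat\omega_j,\bar\omega_j)}\le9z_j. \tag{14}$$

By (13), $|v_j-\|\hat u_j\|_\mu|\le q_j$. Combine this with (7) and (9):

- If $\hat\omega_j<\bar\omega_j$, then $j\in S$ and $z_j=v_j-\|\bar u_j\|_\mu\le q_j+10\tau$.
- If $\hat\omega_j\ge\bar\omega_j$ and $\|\hat u_j\|_\mu=\lambda$, then $0\le z_j=\|\bar u_j\|_\mu-v_j\le q_j-5\tau$.
- Otherwise $\hat\omega_j=\bar\omega_j=0$, and $z_j=0$.

Thus $\|z\|_2\le\|q\|_2+10\tau\sqrt s$. By (13) and (14), $\|w_j\|_\mu\le4z_j+q_j$. Hence
$$19\|q\|_2\le\Big(\sum_j\|w_j\|_\mu^2\Big)^{1/2}\le5\|q\|_2+40\tau\sqrt s ,$$
which yields
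$$\|q\|_2\le3\tau\sqrt s,\qquad\|z\|_2\le13\tau\sqrt s. \tag{15}$$
Together with (14), this proves the bound on the variances. Moreover, each $j\in T\setminus S$ with $\|\hat u_j\|_\mu=\lambda$ has $q_j\ge5\tau$, so
$$\#\{j\in T\setminus S:\|\hat u_j\|_\mu=\lambda\}\le9s/25<s. \tag{16}$$

**Step 3: prediction.** By (10), $\hat r_\ell(1)-\bar r_\ell(1)$ lies in the range of $X_{\ell T}$. Its squared norm is therefore $w_\ell(1)^\top G_\ell^{-1}w_\ell(1)$. Equation (13) at $t=1$ gives
$$\|w_\ell(1)\|_2^2\le(19/18)^2\sum_jg_j(1)^2\bar u_{\ell j}(1)^2 .$$
Since $g_j(t)^2\ge g_j(1)^2/4$ on $[1,2)$, the last two inequalities of (12) imply
$$\frac1m\sum_\ell g_j(1)^2\bar u_{\ell j}(1)^2\le21\|g_j\bar u_j\|_\mu^2 .$$
By (14) and (15), $R\le1.2\cdot21\cdot16\,\|z\|_2^2\le\gamma_0s\tau^2$, with $\gamma_0=7\cdot10^4$.

**Step 4: removing the restriction.** Let $\hat\omega$ minimize $\Phi$ over $\{\omega\ge0:|S\cup\mathrm{supp}(\omega)|\le2s\}$, and put $T_0=S\cup\mathrm{supp}(\hat\omega)$. Then $\hat\omega$ is a restricted minimizer for every $T\supseteq T_0$ with $|T|\le2s$. By (16), $|T_0\setminus S|<s$. We may therefore take $T=T_0\cup\{j\}$ for any $j$. This gives (7) for all $j$, so $\hat\omega$ is a global minimizer.

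Let $J=\{j\notin S:\|\hat u_j\|_\mu=\lambda\}$, which contains $T_0\setminus S$. If $|J|\ge s$, we could enlarge $T_0$ to a set consisting of $S$ and exactly $s$ elements of $J$, contradicting (16). So $|J|<s$.

By convexity, any other global minimizer $\omega'$ satisfies
$$0\ge\nabla\Phi(\hat\omega)^\top(\omega'-\hat\omega)=\sum_j(\lambda^2-\|\hat u_j\|_\mu^2)\,\omega'_j .$$
All terms are nonnegative, so $\omega'$ is supported on $S\cup J$. Steps 2 and 3 apply to it as well. □

## C Proof of Theorem 4.3

**Upper bounds.** Work in an eigenbasis of $C=\bar C$, with eigenvalues $c_i\in[1,\kappa]$. For each of the three losses,
$$\psi(C,y)_{ik}=\frac{p_{ik}}{c_ic_k}(C-yy^\top)_{ik}.$$
Here $p_{ik}=1$ for $\rho_{\rm ML}$ and $p_{ik}=c_ic_k\in[1,\kappa^2]$ for $\rho_{\rm F}$. For $\rho_{\log}$,
$$p_{ik}=\int_0^\infty\frac{c_ic_k}{(c_i+t)(c_k+t)}\,dt\in[1,\kappa],$$
because the integrand increases in $c_i$ and $c_k$.

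Put $D_{ik}=\Delta_{ik}^2/(c_ic_k)$. Given the design, the quadratic forms $Q$, $H$ and $V$ equal
$$\sum_{i,k}D_{ik}/c_i,\qquad\sum_{i,k}p_{ik}D_{ik},\qquad2\sum_{i,k}p_{ik}^2D_{ik}.$$
If $1\le p_{ik}\le p$, then $Q\preceq H$ and $V\preceq2pH$. Hence $\operatorname{tr}(QH^{-1}VH^{-1})\le2p\operatorname{tr}(QH^{-1})\le2pd$.

**A family of instances.** First let $d=n+2$ and $\bar\omega=(1,\dots,1)$, and fix $0\le b<\kappa-1$. Draw a uniformly random orthonormal basis $(v,v_2,\dots,v_n)$ and put $U=\sqrt{\kappa-1}\,[v_2,\dots,v_n]$. With equal probabilities take
$$X=[\,v,\ 0,\ 0,\ U\,]\qquad\text{or}\qquad X=[\,\sqrt b\,v,\ 0,\ \sqrt{\kappa-1-b}\,v,\ U\,],$$
and then swap the first two columns with probability $1/2$. The covariance of $y$ is respectively
$$A_v=2vv^\top+\kappa(I-vv^\top)\qquad\text{or}\qquad B=\kappa I .$$
The instance is identifiable, since the first kind of task determines all variances but the third, and the second kind then determines the third.

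Let $\phi_A=v^\top\psi(A_v,y)v$ and $\phi_B=v^\top\psi(B,y)v$. Let $E_A$ and $E_B$ denote expectation over $(v,y)$ in the two kinds of task, and put $V_A=E_A\phi_A^2$ and $V_B=E_B\phi_B^2$. Let $H_A$ and $H_B$ be the averages over $v$ of $\partial_\theta\,v^\top\Psi(C+\theta vv^\top,C)v|_{\theta=0}$ at $C=A_v$ and $C=B$. Both are nonnegative by convexity.

Differentiate $\Psi(C,C)=0$ along $vv^\top$. The Gaussian score for a variance $c$ in direction $v$ is $(\xi^2-1)/(2c)$, where $\xi=v^\top y/\sqrt c$ is standard normal. Since $E_A\phi_A=0$, we get
$$H_A=-\tfrac14E_A[\phi_A\xi^2],\qquad H_B=-\tfrac1{2\kappa}E_B[\phi_B(\xi^2-1)]\le\sqrt{V_B}/\kappa. \tag{17}$$

The matrices $Q,H,V$ commute with the swap of the first two coordinates. So $a=(1,-1,0,\dots,0)$ is an eigenvector of all three. In this direction $\Delta=\pm vv^\top$ for the first kind of task and $\Delta=\pm b\,vv^\top$ for the second, and $a^\top Qa\ge1/16$. Therefore
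$$\operatorname{tr}(QH^{-1}VH^{-1})\ge\frac{(a^\top Qa)(a^\top Va)}{(a^\top Ha)^2}\ge\frac18\cdot\frac{V_A+b^2V_B}{(H_A+b^2H_B)^2}. \tag{18}$$
For $\rho_{\rm F}$ we have $H_A=H_B=1$ and $V_B=2\kappa^2$. Taking $b=1$ gives the lower bound $\kappa^2/16$.

**A general convex loss.** If $V_A\ge\kappa H_A^2$, take $b=0$. Then either $H$ is singular or (18) is at least $\kappa/8$. So assume $V_A<\kappa H_A^2$, and put $M=4\ln(2\kappa)$. Since $E[\xi^4e^{\xi^2/4}]=3\cdot2^{5/2}<18$, we have $E[\xi^4\mathbf 1\{\xi^2>M\}]\le9/\kappa$. By (17) and Cauchy–Schwarz,
$$4H_A\le E_A[(\phi_A)_-\xi^2]\le M\,E_A(\phi_A)_-+3\sqrt{V_A/\kappa}\le M\,E_A(\phi_A)_-+3H_A .$$
As $\phi_A$ is centered, this gives
$$H_A\le M\,E_A(\phi_A)_+. \tag{19}$$
If $\rho$ is quadratic in $y$, then (19) holds with $M=7$. Indeed, given $v$, Gaussian hypercontractivity gives $\|\phi_A\|_{L^4}\le3\|\phi_A\|_{L^2}$. Hölder's inequality then gives $\|\phi_A\|_{L^2}\le9\|\phi_A\|_{L^1}=18E(\phi_A)_+$. It remains to bound $-\frac14E[\phi_A(\xi^2-1)]$ by $\frac{\sqrt2}4\|\phi_A\|_{L^2}$ and average over $v$.

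We now use convexity. Since $B-A_v=(\kappa-2)vv^\top$, monotonicity of the gradient gives, for every $v$ and $y$,
$$\phi_A\le\phi_B\le\|\psi(B,y)\|_F. \tag{20}$$
The right side does not depend on $v$.

Let $\Lambda(y)$ be the density of the mixture over $v$ of $N(0,A_v)$, relative to $N(0,B)$. For independent uniform unit vectors $v,v'$, a Gaussian integral gives
$$E_B\Lambda^2=E_{v,v'}\big[1-(1-2/\kappa)^2\langle v,v'\rangle^2\big]^{-1/2}\le E_{v,v'}\big[1-\langle v,v'\rangle^2\big]^{-1/2}\le\pi/2 .$$
The last step uses $n\ge3$. The inner product has density proportional to $(1-x^2)^{(n-3)/2}$, which is uniform for $n=3$ and more concentrated at zero for larger $n$.

For any symmetric matrix $P$,
$$E_v(v^\top Pv)^2=\frac{2\|P\|_F^2+(\operatorname{tr}P)^2}{n(n+2)}\ge\frac{\|P\|_F^2}{n^2}.$$
Under $E_B$ the vectors $v$ and $y$ are independent, so $E_B\|\psi(B,y)\|_F^2\le n^2V_B$. Combining this with (19), (20) and Cauchy–Schwarz,
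$$0<H_A\le M\,E_B\big[\Lambda\,\|\psi(B,y)\|_F\big]\le2nM\sqrt{V_B}.$$

Choose $b^2=\kappa H_A/\sqrt{V_B}$. Then $b^2\le2nM\kappa<(\kappa-1)^2$ for $\kappa\ge\kappa_n$, so this choice is allowed. By (17), $b^2H_B\le H_A$. The bound (18) is therefore at least
$$\frac18\cdot\frac{\kappa H_A\sqrt{V_B}}{4H_A^2}\ge\frac{\kappa}{64\,nM}.$$

**General $d$.** Split the features into $\lfloor d/(n+2)\rfloor$ blocks of size $n+2$ and some singletons. Each task picks one block or singleton at random, and its other columns are zero. A block uses the design above, and a singleton uses a unit column. Then $Q,H,V$ are block diagonal, and the selection probabilities cancel in $QH^{-1}VH^{-1}$. The lower bounds add over blocks, which supplies the factor $d$. □
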